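# A Fourier Formula for the Minimax Risk of Density Estimation with Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the density $h*G$ under squared $L_2$ loss, where $h$ is a known noise density on $\mathbb R^d$ and the mixing distribution $G$ is arbitrary. We assume that $h$ is bounded and satisfies mild regularity and tail conditions, but we do not prescribe how its Fourier transform decays or where it vanishes. We show that one explicit equation determines the minimax risk up to logarithmic factors, and that Wager's tuning-free projection estimator attains it up to such factors. Our upper and lower bounds have the same leading constant. For Gaussian, Cauchy and logistic noise they give the exact asymptotic minimax risk, and the projection attains it. If the noise is smooth outside a compact set, with integrable derivatives, the projection attains without logarithmic loss every attainable regularly varying rate with exponent in $(-1,-1/2)$. Maximum likelihood has no comparable general guarantee: we construct a smooth noise density for which, along a sequence of sample sizes, it is worse than the projection by a power of $n$.

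**Keywords:** effective dimension, location mixture, minimax risk, minimum distance estimator, shape constrained estimator.

## 1 Introduction

Suppose that we observe

$$X_i=\mu_i+\varepsilon_i,\qquad \mu_i\sim G,\quad \varepsilon_i\sim h,\qquad 1\le i\le n, \tag{1}$$

where all variables are independent and take values in $\mathbb R^d$. The noise density $h$ is known, and nothing is assumed about $G$. We wish to estimate the marginal density $f=h*G$. The best possible worst-case performance is

$$R_n=\inf_{\hat f}\sup_G\ \mathbb E\|\hat f-h*G\|_2^2 .$$

Wager [2014] proposed to estimate $f$ by projecting the empirical distribution onto the convex set $\mathcal E$ of all $h*G$, with $G$ a sub-probability measure. His non-linear projection estimator is $\hat f_{NLP}=h*\hat G$, where $\hat G$ minimizes

$$\|h*G\|_2^2-\frac2n\sum_{i=1}^n (h*G)(X_i). \tag{2}$$

This is a quadratic program with no bandwidth or penalty. We allow $\hat G$ to be any measurable choice that minimizes (2) to within $n^{-4}$, and we write $R_n^{NLP}$ for the worst-case risk of $\hat f_{NLP}$.

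Wager proved a rate $n^{-1+o(1)}$ in squared error when $h$ has bounded derivatives of all orders and $f$ has rapidly decaying tails. He asked whether the estimator attains the minimax rate for Gaussian noise. Behind this lies a broader question. Many noise distributions have jumps or kinks, or Fourier transforms that oscillate and decay at different speeds in different directions. How hard is the problem for a given $h$, and does the constraint $f\in\mathcal E$ supply the right amount of regularization by itself?

The answer is governed by one quantity. With $\mathcal Fh(t)=\int e^{-2\pi i t\cdot x}h(x)\,dx$, define $\kappa=\kappa(N)>0$ by

$$\int_{\mathbb R^d}\frac{N\,|\mathcal Fh(t)|^2}{N\,|\mathcal Fh(t)|^2+\kappa}\,dt=\kappa. \tag{3}$$

The left side is the number of degrees of freedom of ridge deconvolution with penalty $\kappa/N$. Roughly, our results say that the mixture model has $\kappa(n)$ parameters, and that positivity of $\hat G$ does the work of a correctly chosen ridge penalty.

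More precisely, for bounded noise satisfying the regularity and tail conditions (R) and (T) of Section 2, we prove that

$$(1-\eta)\,\kappa\!\left(\frac{n}{(\log n)^{C}}\right)-C\ \le\ nR_n\ \le\ nR_n^{NLP}\ \le\ (1+\eta)\,\kappa(Cn\log n)+C\log^2 n \tag{4}$$

for every $\eta>0$, some $C=C(\eta,h)$, and all large $n$. The last term is absent if $h$ is Hölder continuous. We also obtain the following results.

(a) Under (R) and (T), the projection is within a power of $\log n$ of minimax. The optimal exponent is $2/(2+q^*)$, where $q^*=\inf\{q>0:\mathcal Fh\in L_q\}$.

(b) For supersmooth noise satisfying these conditions, the two sides of (4) meet. For example, $R_n\sim R_n^{NLP}\sim\sqrt{\log n}/(\pi n)$ for standard Gaussian noise on the line.

(c) Under (R), if $h$ is smooth outside a compact set with integrable derivatives, the projection attains every regularly varying rate with exponent in $(-1,-1/2)$ that any estimator attains.

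(d) The logarithm in $\kappa(Cn\log n)$ cannot be removed, and the tail condition cannot be replaced by finitely many moments.

(e) For some noise satisfying (R) and (T), maximum likelihood is worse than the projection by a power of $n$ along a subsequence.

Table 1 lists some consequences.

| Noise | $R_n$ and $R_n^{NLP}$ |
|---|---|
| Standard Gaussian in $\mathbb R^d$ | $\sim(\log n)^{d/2}\big/\{(4\pi)^{d/2}\,\Gamma(1+d/2)\,n\}$ |
| Standard Cauchy | $\sim\log n/(2\pi n)$ |
| Standard logistic | $\sim\log n/(2\pi^2n)$ |
| Laplace | $\asymp n^{-4/5}$ |
| Gamma with shape $\beta\ge1$ | $\asymp n^{-2\beta/(2\beta+1)}$ |
| Uniform on a ball in $\mathbb R^d$ | $\asymp n^{-(d+1)/(2d+1)}$ |
| Uniform on a square | $\asymp n^{-2/3}\log n$ |

Table 1: Worst-case risk over all mixing distributions. Here $\sim$ means that the ratio tends to one, and $\asymp$ that it stays between positive constants.

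### 1.1 Related Methods

For Gaussian noise, the order of $R_n$ is due to Kim [2014] and Kim and Guntuboyina [2022]. Nguyen et al. [2025] use Fourier methods to obtain nearly parametric rates for least-squares mixture estimators with very smooth kernels, including Gaussian and band-limited ones. They also give lower bounds in special cases. These results hold up to unspecified constants. Exact constants are classical for analytic smoothness classes [Schipper, 1996], which impose no positivity on a mixing measure.

Rougher noise has mostly been studied one family at a time, as in the work of Gao and van der Vaart [2016] on Laplace mixtures. The univariate power rates in Table 1 agree with the Besov rates of Donoho et al. [1996]. General convex aggregation bounds [Rigollet and Tsybakov, 2007] give only about $n^{-1/2}$ here.

The closest general result is that of Zhang [2013] for Gaussian regression over an $\ell_1$ ball with an arbitrary design. He determines the minimax risk up to a logarithm in terms of Kolmogorov widths. His upper bound splits the problem into a low-dimensional part and a small remainder, and ours uses the same idea. His lower bound uses restricted invertibility. We instead combine the van Trees inequality [Gill and Levit, 1995] with a trace estimate for randomly placed atoms, which preserves the leading constant. The integral in (3) is the effective dimension of kernel ridge regression [Caponnetto and De Vito, 2007], and Bach [2017] relates it to approximation by random atoms.

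The link between entropy, minimax risk and minimum contrast estimators is classical [Birgé and Massart, 1993, Yang and Barron, 1999]. It does not directly give (c), because $\mathcal E$ has infinite entropy and a bound on the minimax risk does not supply brackets. The example in (e) exploits the sensitivity of the likelihood to narrow spikes, in the spirit of Bahadur [1958] and Birgé [2006].

## 2 Theoretical Results

The dimension and the noise are fixed throughout, and proofs are in the appendix. We use three conditions.

**(R)** The density $h$ is Borel, and for some $M\ge1$ and $\alpha>0$ we have $h\le M$ and

$$\int\sup_{|u|<\delta}|h(x+u)-h(x)|\,dx\le M\delta^\alpha\quad\text{for }0<\delta\le1 .$$

**(T)** There are $0<a\le 1$ and a real Schwartz function $k$ with $\int k=1$ such that $\int e^{|x|^a}|h-k*h|\,dx<\infty$.

**(S)** Outside some compact set, $h$ is infinitely differentiable and all its derivatives are integrable.

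Condition (R) allows jumps. It holds for every univariate density of bounded variation and for the uniform density on any convex body.

Condition (T) holds whenever $\int e^{|x|^a}h<\infty$, by taking $k$ compactly supported. It also allows heavy tails that come from a singularity of $\mathcal Fh$ at the origin. For instance, let $h$ be a univariate symmetric stable density, and let $\mathcal Fk$ be a Gevrey cutoff of order two that equals one near zero. The $j$th derivative of $(1-\mathcal Fk)\mathcal Fh$ has $L_1$ norm at most $C^{j+1}j!^2$, so $|h-k*h|\le Ce^{-c\sqrt{|x|}}$.

It is convenient to write

$$D(\lambda)=\int\frac{|\mathcal Fh|^2}{|\mathcal Fh|^2+\lambda}\,dt .$$

This function is continuous, decreasing, and at most $\|h\|_2^2/\lambda$. Hence $D(\lambda)=N\lambda$ has a unique solution $\lambda_N$, and $\kappa(N)=D(\lambda_N)$. Since $\kappa(N)^2/N=\lambda_ND(\lambda_N)$ and $\lambda D(\lambda)$ is increasing,

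$$\kappa(N)\le\kappa(sN)\le\sqrt s\,\kappa(N)\quad\text{for }s\ge1. \tag{5}$$

### 2.1 The minimax risk

Our upper bound needs no tail condition on either the noise or the prior. It also holds when the model is wrong.

**Theorem 2.1** (Upper Bound and Robustness)**.** *Assume* (R). *For every $\eta>0$ there is a $C$ such that, for all large $n$,*

$$nR_n^{NLP}\le(1+\eta)\,\kappa(Cn\log n)+C\log^2n .$$

*The last term can be omitted if $h$ is Hölder continuous. The same bound holds for $n\,\mathbb E\|\hat f_{NLP}-\bar f_0\|_2^2$ when the data have an arbitrary density $f_0\le M$ and $\bar f_0$ is its $L_2$ projection onto $\mathcal E$.*

**Theorem 2.2** (Lower Bound)**.** *Let $h$ be bounded. For every $\eta>0$ there are $c,C>0$ such that, for all large $n$,*

$$nR_n\ \ge\ \begin{cases}(1-\eta)\,\kappa\big(cn/(\log n)^{d/a}\big)-C&\text{under (T)},\\[2pt] (1-\eta)\,\kappa(cn)-C&\text{if }h\text{ has compact support},\\[2pt] (1-\eta)\,\kappa(cn)-Cn^\eta&\text{under (S)}.\end{cases}$$

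Combining the two theorems with (5) gives a guarantee that does not depend on the type of noise.

**Corollary 2.3** (Rate of Convergence)**.** *Under* (R) *and* (T), *we have $R_n^{NLP}\le(\log n)^CR_n$ for some $C$ and all large $n$. If $h$ is also compactly supported and Hölder continuous, then $R_n^{NLP}\le C\sqrt{\log n}\,R_n$. Moreover, with $q^*=\inf\{q>0:\mathcal Fh\in L_q\}$,*

$$\limsup_{n\to\infty}\frac{\log R_n}{\log n}=\limsup_{n\to\infty}\frac{\log R_n^{NLP}}{\log n}=-\frac{2}{2+q^*}.$$

Kernel smoothing cannot match this rate. By the calculation of Watson and Leadbetter [1963], every kernel estimator has risk at $G=\delta_0$ at least

$$\int\frac{|\mathcal Fh|^2(1-|\mathcal Fh|^2)}{1+(n-1)|\mathcal Fh|^2}\ \ge\ \frac{D(1/n)-\|h\|_2^2}{n}.$$

Its exponent is therefore at best $1-q^*/2$, which is smaller than $2/(2+q^*)$ whenever $q^*>0$.

### 2.2 Exact constants

When $\kappa$ grows slowly, changing its argument by logarithmic factors has no first-order effect.

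**Corollary 2.4** (Asymptotic Minimaxity)**.** *Let $h$ be Hölder continuous and satisfy* (R) *and* (T). *If $\kappa(N)\to\infty$ and $\kappa(N\log N)\sim\kappa(N)$, then $R_n\sim R_n^{NLP}\sim\kappa(n)/n$. In particular, if $-\log|\mathbb Ee^{iu\cdot\varepsilon_1}|\sim(\sigma|u|)^p$ as $|u|\to\infty$ for some $\sigma,p>0$, then*

$$R_n\sim R_n^{NLP}\sim\frac{v_d}{(2\pi\sigma)^d\,n}\left(\frac{\log n}{2}\right)^{d/p},$$

*where $v_d$ is the volume of the unit ball.*

Thus the answer to Wager's question is yes, including the constant, in every fixed dimension and with no condition on $G$.

### 2.3 Rates without logarithmic loss

When $\kappa$ grows polynomially, the two sides of (4) differ by a power of $\log n$. The next theorem shows that, for regular rates, the projection loses none of this factor.

Let $H(\delta)$ be the logarithm of the smallest number of $L_2$ balls of radius $\delta$ that cover $\{h*G: G\text{ a distribution on }[0,1]^d\}$. Let $J$ be positive, continuous and decreasing, and regularly varying at zero with index $-q$, where $0<q<2$. Define $\delta_n$ by $J(\delta_n)=n\delta_n^2$. Up to asymptotic equivalence, the sequences $\delta_n^2$ are all the regularly varying rates with exponent in $(-1,-1/2)$.

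**Theorem 2.5** (Attainable Rates)**.** *Under* (R) *and* (S), *the following are equivalent:*

1. $R_n=\mathcal O(\delta_n^2)$;
2. $H(\delta)=\mathcal O(J(\delta))$ *as $\delta\to0$;*
3. $R_n^{NLP}=\mathcal O(\delta_n^2)$.

*Moreover, if $H\asymp J$ near zero, then $R_n\asymp R_n^{NLP}\asymp\delta_n^2$.*

**Corollary 2.6** (Ordinary Smooth Noise)**.** *Assume* (R) *and* (S), *and let $\beta>d/2$. Suppose that $|\mathcal Fh(t)|\le C|t|^{-\beta}$, and that $\{t:|\mathcal Fh(t)|\ge c\tau^{-\beta}\}$ has volume at least $c\tau^d$ for all large $\tau$. Then*

$$R_n\asymp R_n^{NLP}\asymp\kappa(n)/n\asymp n^{-2\beta/(2\beta+d)}.$$

In this corollary the risk is given by $\kappa(n)$. Uniform noise on a square lies at the other end of (4). The second example below shows that some tail condition is needed.

**Proposition 2.7** (Sharpness)**.**

1. *If $h$ is uniform on $[0,1]^2$, then $\kappa(n)\asymp n^{1/3}(\log n)^{2/3}$, whereas $nR_n\asymp nR_n^{NLP}\asymp\kappa(n\log n)\asymp n^{1/3}\log n$.*
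2. *Let $p\ge3$ be an integer and $h(x)\propto(1+x^2)^{-p/2}(1+\cos\pi x^2)$. Then* (R) *holds and $\kappa(n)\asymp n^{1/(2p+1)}$, but $nR_n^{NLP}=\mathcal O(n^{1/(2p+2)}\sqrt{\log n})$.*

The first part uses the entropy of bivariate distribution functions, which Blei et al. [2007] derived from the small ball theorem of Talagrand [1994]. For cubes in higher dimensions, the power of the logarithm is tied to the small ball problem for the Brownian sheet. Fang et al. [2021] meet the same gap in a related regression problem. Theorem 2.5 shows that the projection attains any power of the logarithm that is attainable, without our having to identify it.

## 3 Comparison with Maximum Likelihood

The projection was introduced as a fast substitute for the nonparametric maximum likelihood estimator $\hat f_{ML}$ of Kiefer and Wolfowitz [1956]. That estimator performs very well for Gaussian noise [Zhang, 2009]. It does not, however, satisfy an analogue of Corollary 2.3.

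**Theorem 3.1** (Separation)**.** *There are a positive, infinitely differentiable, Lipschitz density $h$ on $\mathbb R$ with exponential tails, satisfying* (R) *and* (T), *and sample sizes $n_1<n_2<\cdots$ along which the following hold. The projection has $R_n^{NLP}\le n^{-1+o(1)}$. When $G=\delta_0$, every maximum likelihood estimator satisfies*

$$\mathbb P\left(\|\hat f_{ML}-h\|_2^2>n^{-9/10}\right)\to1 .$$

The noise is a hyperbolic secant density with small, narrow bumps in its tail. The likelihood can be increased by spreading out $\hat G$ so that copies of a bump land on individual observations. The criterion (2) rewards the height of a bump, rather than its height relative to the background density, and so it is barely affected.

## A Proofs

We write $\|\nu\|$ for the total variation of a measure and $g_\theta=g(\cdot-\theta)$. Constants $c,C$ may change from line to line, and expectations of suprema are outer expectations. If the data have density $f_0$ and $B$ is a Borel set, let

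$$\xi_B(g)=\frac1n\sum_{i}(g1_B)(X_i)-\int_Bgf_0,\qquad \Psi_B=\sup_{\|\nu\|\le2}\left\{2\xi_B(h*\nu)-\|h*\nu\|_2^2\right\}.$$

We drop the subscript when $B=\mathbb R^d$.

**Proposition A.1.** *Assume* (R). *Let $n\ge8$ and $\lambda\ge n^{-2}$, and suppose that $f_0\le m$ on $B$, where $1/\log n\le m\le M$. Put*

$$W=\frac{|\mathcal Fh|^2}{|\mathcal Fh|^2+\lambda},\quad w=\mathcal F^{-1}W,\quad r=h-w*h,\quad \omega(x)=\sup_{|u|<n^{-5/\alpha}}|h(x+u)-h(x)|.$$

*Then, with $C$ depending only on $d,M,\alpha$,*

$$n\,\mathbb E\Psi_B\le D(\lambda)+Cmn\lambda\log n+Ce_n\log n,$$

*where $e_n=\|r\|_\infty+\|\omega\|_\infty+1/n\le C(1+\sqrt{D(\lambda)})$.*

*Proof.* Write $D=D(\lambda)\le Mn^2$. The function $w$ is real and even, with $\|w\|_\infty\le D$ and $\|w\|_2^2=\int W^2\le D$. In particular $\|w*h\|_\infty\le\sqrt{MD}$, which gives the bound on $e_n$.

Let $Z_g(\theta)=\xi_B(g_\theta)$. For $\Delta=h*\nu$ we have $\Delta=w*\Delta+r*\nu$, so $\xi_B(\Delta)=\langle Z_w,\Delta\rangle+\int Z_r\,d\nu$. Completing the square gives

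$$\Psi_B\le\|Z_w\|_2^2+4\sup_\theta|Z_r(\theta)|,\qquad \mathbb E\|Z_w\|_2^2\le\|w\|_2^2/n. \tag{6}$$

To control the supremum over all of $\mathbb R^d$, we use the $L_p(d\theta)$ norm with $p=\log n$. For bounded $g\in L_2$, put $v(\theta)=\int_Bg_\theta^2f_0$. Rosenthal's inequality, with the constants of Pinelis [1994], states that

$$\left(\mathbb E|Z_g(\theta)|^p\right)^{1/p}\le C\sqrt{p\,v(\theta)/n}+\frac{Cp}{n}\left(n\,\mathbb E|g_\theta(X_1)|^p\right)^{1/p}.$$

We have $v\le m\|g\|_2^2$, $\int v\le\|g\|_2^2$ and $\int\mathbb E|g_\theta(X_1)|^pd\theta=\|g\|_p^p$. Also $n^{1/p}$ and $m^{-1/p}$ are bounded, and $\|g\|_p\le\|g\|_2+\|g\|_\infty$. Hence

$$\mathbb E\|Z_g\|_p\le C\sqrt{\frac{m\log n}{n}}\,\|g\|_2+\frac{C\log n}{n}\,\|g\|_\infty. \tag{7}$$

By (R), $\|\omega\|_1\le Mn^{-5}$. For $|\theta-\theta'|<n^{-5/\alpha}$ we have $|r_\theta-r_{\theta'}|\le\omega_{\theta'}+DMn^{-5}$, and therefore

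$$|Z_r(\theta)|\le|Z_r(\theta')|+|Z_\omega(\theta')|+Cn^{-3}.$$

Average over $\theta'$ in this ball and apply Hölder's inequality. The volume of the ball, raised to the power $-1/p$, is bounded. Thus $\sup|Z_r|\le C(\|Z_r\|_p+\|Z_\omega\|_p+n^{-3})$, and (7) gives

$$4n\,\mathbb E\sup|Z_r|\le C\sqrt{mn\log n}\,\|r\|_2+Ce_n\log n .$$

Finally, $\|r\|_2^2=\lambda\int W(1-W)$. The first term on the right is therefore at most $\int W(1-W)+Cmn\lambda\log n$. Adding $\int W^2$ from (6) proves the claim. □

*Proof of Theorem 2.1.* The set $\mathcal E$ is convex. It is closed in $L_2$ because the sub-probability measures are vaguely compact. Let $\Delta=\hat f_{NLP}-\bar f_0$, and compare the values of (2) at $\hat f_{NLP}$ and at $\hat f_{NLP}-n^{-2}\Delta$. This gives

$$\langle\hat f_{NLP},\Delta\rangle-\frac1n\sum_i\Delta(X_i)\le Cn^{-2}.$$

The left side equals $\|\Delta\|_2^2+\langle\bar f_0-f_0,\Delta\rangle-\xi(\Delta)$, and its middle term is nonnegative. Consequently

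$$\|\Delta\|_2^2\le2\xi(\Delta)-\|\Delta\|_2^2+Cn^{-2}\le\Psi+Cn^{-2}. \tag{8}$$

Apply Proposition A.1 with $m=M$ and $\lambda=\lambda_N$, where $N=C'n\log n$. Then $D=\kappa(N)$. For large $C'$, the term $CMn\lambda\log n$ is at most $\eta D/2$. Also $Ce_n\log n\le\eta D/2+C\log^2n$. This proves the first bound.

Now let $h$ be Hölder continuous. If $D\ge\log^3n$, then $e_n\log n=o(D)$. Otherwise $\|r\|_2^2\le\lambda D=D^2/N\le\log^6n/n$. By (R) and $\|w\|_\infty\le D$, the function $r$ is Hölder continuous with a fixed exponent and constant $C(1+D)$. These two facts imply $\|r\|_\infty\le n^{-c}$, and $\|\omega\|_\infty\le n^{-c}$ holds as well. Since $D\ge\kappa(1)>0$, we again have $e_n\log n=o(D)$. □

**Proposition A.2.** *Let $h\le M$, and let $k$ be a real Schwartz function with $\int k=1$. Put $\tilde h=h-k*h$ and $K=1+\|k\|_1$. Let $0<\eta<1/2$. Suppose that, outside $[-L,L]^d$ with $L\ge1$, the integral of $h$ is at most $\eta$ and that of $|\tilde h|$ is at most $n^{-4}$. Then, for $n\ge n_0(\eta,d,M,K)$,*

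$$nR_n\ge(1-C_d\eta)\,\kappa(N)-2\|\mathcal Fk\|_1-1,\qquad N=\frac{\eta^3n}{2\pi^2K^2V},\quad V=(2L/\eta)^d .$$

*Proof.* We may assume that $\kappa=\kappa(N)\ge1$ and that $\eta$ is small in terms of $d$. Put

$$\lambda=\kappa/N\ge1/n,\qquad m=\lfloor2V\kappa/\eta\rfloor\ge V\kappa/\eta,\qquad b=\eta/(Km).$$

*A submodel.* Let $Q_j$ be the centered cube with half-side $L/\eta+jL$, so that $Q_0$ has volume $V$. Let $U$ be uniform on $Q_2$. The signed measure $\sigma=\delta_0-k\,dx$ has total mass zero and $\|\sigma\|=K$. For points $\theta_1,\dots,\theta_m\in Q_0$ to be chosen below, and $u\in[-1,1]^m$, define the probability measure

$$G_u=(1-\eta)U+b\sum_{i=1}^m(|\sigma|+u_i\sigma)*\delta_{\theta_i}.$$

Its marginal density is $h*G_u=h*G_0+b\sum_i u_i\tilde h_{\theta_i}$.

Let $g$ be the restriction of $\tilde h$ to $[-L,L]^d$, minus its average over that cube, extended by zero. Then $\int g=0$, $\|g-\tilde h\|_1\le2n^{-4}$ and $\|g-\tilde h\|_2\le Cn^{-2}$. Define $\tilde f_u=h*G_0+b\sum_iu_ig_{\theta_i}$.

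Outside $Q_1$, the function $\tilde f_u$ equals $h*G_0$. On $Q_1$ we have $h*U\ge(1-\eta)(1+2\eta)^{-d}/V$. Since $|g|\le h*|\sigma|+n^{-4}(2L)^{-d}$, it follows that

$$\tilde f_u\ge1/V'\ \text{ on }Q_1,\qquad V'=V/(1-C_d\eta).$$

Thus $\tilde f_u$ is a density. We may restrict attention to estimators with $\|\hat f\|_2^2\le M$. For these, replacing $h*G_u$ by $\tilde f_u$, both as sampling density and as target, changes the risk by $\mathcal O(n^{-2})$.

*The van Trees inequality.* Give the $u_i$ independent priors with density $\cos^2(\pi u/2)$, which has Fisher information $\pi^2$. Let $\Gamma$ be the Gram matrix of the $g_{\theta_i}$. The Fisher information matrix of the sample is at most $nb^2V'\Gamma$.

By orthogonal projection, we may assume that $\hat f=\tilde f_{\hat u}$ for some $\hat u\in\mathbb R^m$. The loss is then $b^2(\hat u-u)^\top\Gamma(\hat u-u)$. The van Trees inequality [Gill and Levit, 1995] bounds the Bayes error matrix from below by the inverse of the sum of the prior information and the mean sample information. Hence

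$$nR_n\ge\frac1{V'}\operatorname{tr}\left[\Gamma(\Gamma+z)^{-1}\right]-\mathcal O(1/n),\qquad z=\frac{\pi^2}{nb^2V'}\le\frac{\lambda m}{V}. \tag{9}$$

The bound on $z$ follows from the definitions of $b$, $m$ and $N$.

*Choice of the atoms.* The operator $A=\sum_ig_{\theta_i}\otimes g_{\theta_i}$ on $L_2$ has the same nonzero eigenvalues as $\Gamma$. Let $T$ be the Fourier multiplier with symbol $(|\mathcal Fg|^2+\lambda)^{-1}$. Apply the Cauchy–Schwarz inequality to the Hilbert–Schmidt operators $(A+z)^{-1/2}A^{1/2}$ and $(A+z)^{1/2}TA^{1/2}$. This gives

$$(\operatorname{tr}AT)^2\le\operatorname{tr}\left[A(A+z)^{-1}\right]\left(\operatorname{tr}ATAT+z\operatorname{tr}AT^2\right).$$

Put $W=|\mathcal Fg|^2/(|\mathcal Fg|^2+\lambda)$, $w=\mathcal F^{-1}W$ and $D_g=\int W=w(0)$. Translation invariance gives

$$\operatorname{tr}AT=mD_g,\qquad\operatorname{tr}ATAT=\sum_{i,j}w(\theta_i-\theta_j)^2,\qquad \operatorname{tr}AT^2=\frac m\lambda\int W(1-W).$$

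For independent uniform points of $Q_0$, the middle sum has expectation at most $mD_g^2+(m^2/V)\int W^2$. Fix points for which it is at most this value. Using $z\le\lambda m/V$, we get

$$\operatorname{tr}\left[\Gamma(\Gamma+z)^{-1}\right]\ge\frac{m^2D_g^2}{mD_g^2+m^2D_g/V}=\frac{VD_g}{1+VD_g/m}. \tag{10}$$

It remains to compare $D_g$ with $D(\lambda)=\kappa$. Replacing $g$ by $\tilde h$ changes $D_g$ by at most $Cn^{-2}/\lambda\le C/n$. Replacing $\mathcal Fh$ by $(1-\mathcal Fk)\mathcal Fh$ multiplies the integrand of $D(\lambda)$ by at least $\min(1,|1-\mathcal Fk|^2)\ge1-2|\mathcal Fk|$. Thus

$$D_g\ge\kappa-2\|\mathcal Fk\|_1-C/n .$$

The map $x\mapsto x/(1+Vx/m)$ is increasing and 1-Lipschitz on $[0,\infty)$, and its value at $\kappa$ is at least $\kappa/(1+\eta)$. The result follows from (9) and (10). □

*Proof of Theorem 2.2.* We apply Proposition A.2 with a suitably reduced $\eta$. Under (T), take $L=(5\log n)^{1/a}$. If $h$ has compact support, take $k$ compactly supported and $L$ constant.

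Under (S), use a smooth cutoff to write

$$h=h_0+h_1,\qquad h_0,h_1\ge0, \tag{11}$$

where $h_0$ has compact support and positive integral, and $h_1$ has integrable derivatives of all orders. Let $k_0$ be smooth and compactly supported, with integral one and vanishing moments of orders $1,\dots,s$. Take $k=\tau^dk_0(\tau\,\cdot)$ with $\tau=n^{5/s}$. Then $\|h_1-k*h_1\|_1\le Cn^{-5}$, so a constant $L$ suffices. The number $K$ does not depend on $n$, and $\|\mathcal Fk\|_1=Cn^{5d/s}$. Choose $s\ge5d/\eta$. □

*Proof of Corollary 2.3.* Compare two mixtures of the same two atoms, with weights $1/2\pm cn^{-1/2}$. The two-point method gives $nR_n\ge c$. Also $\kappa(n)\ge\kappa(1)>0$. The bounds on the risk ratio now follow from Theorems 2.1 and 2.2 and (5). The same results show that $nR_n$ and $nR_n^{NLP}$ are within powers of $\log n$ of $\kappa(n)$.

For $0<q\le2$ we have

$$\tfrac12\oper{vol}\{|\mathcal Fh|^2>\lambda\}\le D(\lambda)\le\lambda^{-q/2}\int|\mathcal Fh|^q .$$

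Hence $\limsup_{\lambda\to0}\log D(\lambda)/\log(1/\lambda)=q^*/2$. Since $N=D(\lambda_N)/\lambda_N$, it follows that $\limsup\log\kappa(N)/\log N=q^*/(2+q^*)$. □

*Proof of Corollary 2.4.* By iteration and monotonicity, multiplying $N$ by any fixed power of $\log N$ changes $\kappa(N)$ by a factor $1+o(1)$. Apply Theorems 2.1 and 2.2, and let $\eta\to0$.

In the special case, let $t_\lambda=(2\pi\sigma)^{-1}(\frac12\log\frac1\lambda)^{1/p}$ and fix $\eta>0$. The integral defining $D(\lambda)$, restricted to $|t|\le(1-\eta)t_\lambda$, is asymptotic to the volume of that ball. The part over $|t|\ge(1+\eta)t_\lambda$ is at most $\lambda^{-1}\int_{|t|\ge(1+\eta)t_\lambda}|\mathcal Fh|^2=o(1)$. Thus $D(\lambda)\sim v_dt_\lambda^d$ and $\log(1/\lambda_N)\sim\log N$. □

*Proof of Theorem 2.5.* Statement 3 trivially implies statement 1.

Use the decomposition (11). The function $h_0$ satisfies the bounds in (R), with $\alpha$ replaced by $\min(\alpha,1)$. Let $H_0$ be defined like $H$, with $h_0$ in place of $h$.

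Expand $\theta\mapsto h_1(\cdot-\theta)$ to order $s$ on cubes of side $\delta^{1/s}$. This shows that the mixtures of $h_1$ over $[0,1]^d$ lie within $C\delta$ of a subspace of dimension $C\delta^{-d/s}$, in the norm $\|\cdot\|_1+\|\cdot\|_2$. Their entropy in this norm is therefore $\mathcal O(\delta^{-\eta})$ for every $\eta>0$. It follows that $H=\mathcal O(J)$ is equivalent to $H_0=\mathcal O(J)$, and $H\asymp J$ to $H_0\asymp J$.

*Statement 1 implies statement 2.* Fix $K\ge2$ and $\eta>0$. We claim that, for large $n$ and $\delta\ge1/n$,

$$R_n\le\delta^2/200\quad\Longrightarrow\quad H_0(\delta)\le H_0(K\delta)+CK^2n\delta^2+Cn^\eta. \tag{12}$$

Start from a maximal $\delta$-separated set of mixtures of $h_0$, and apply the pigeonhole principle. We obtain distributions $P_1,\dots,P_\ell$ on $[0,1]^d$ with $\log\ell\ge H_0(\delta)-H_0(K\delta)-Cn^\eta$ such that, for $i\ne j$,

$$\delta<\|h_0*(P_i-P_j)\|_2\le2K\delta,\qquad \|h_1*(P_i-P_j)\|_1+\|h_1*(P_i-P_j)\|_2\le2n^{-2}.$$

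Let $G_i=(P_i+U)/2$. Here $U$ is uniform on a fixed cube, large enough that $h_0*U\ge c$ on the supports of all the $h_0*P_i$. The densities $h*G_i$ are $\delta/3$-separated. If $R_n\le\delta^2/200$, the index $i$ can therefore be identified with probability at least $3/4$.

Replacing $h*G_i$ by the density $h_0*G_i+h_1*G_1$ changes this probability by $\mathcal O(1/n)$. The new densities have pairwise Kullback–Leibler divergences at most $CK^2\delta^2$. Fano's inequality gives $\log\ell\le CK^2n\delta^2+C$, which proves (12).

Under statement 1, for each small $\delta$ we can choose $n$ with $R_n\le\delta^2/200$ and $n\delta^2\asymp J(\delta)$. With $K=2$ and $\eta$ small, (12) becomes $H_0(\delta)\le H_0(2\delta)+CJ(\delta)$. Summing over dyadic scales gives statement 2, since $q>0$.

If $H_0\asymp J$, choose $K$ so that $H_0(K\delta)\le H_0(\delta)/2$ near zero. For a small fixed $c$, the conclusion of (12) is false at $\delta=c\delta_n$ for all large $n$. Hence $R_n\ge c^2\delta_n^2/200$. This is the lower bound in the last claim of the theorem.

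*Statement 2 implies statement 3.* We proceed in four steps.

*Step 1: The spectrum.* Consider the functions $h_0*g$, where $g$ is complex, supported in $[0,1]^d$, and $\|g\|_2\le1$. Since $\|g\|_1\le1$, this class has entropy $\mathcal O(J)$.

For $t_0\in\mathbb R^d$, the map $f\mapsto(\mathcal Ff(t))_{t\in t_0+\mathbb Z^d}$ is bounded from $L_2$ of a fixed compact set into $\ell_2$, uniformly in $t_0$. It sends our class onto the ellipsoid with semi-axes $|\mathcal Fh_0(t)|$. A volume comparison gives

$$\#\{t\in t_0+\mathbb Z^d:|\mathcal Fh_0(t)|>\delta\}\le CJ(\delta). \tag{13}$$

Integrate over $t_0\in[0,1]^d$, and use the rapid decay of $\mathcal Fh_1$. We find that $\{|\mathcal Fh|>\delta\}$ has volume at most $CJ(\delta)$. Since $q<2$,

$$D(\delta^2)\le C\delta^{-2}\int_0^\delta uJ(u)\,du\le CJ(\delta).$$

*Step 2: Where the density is small.* Let $f_0=h*G$ and $B=\{f_0\le1/\log n\}$. Proposition A.1, with $m=1/\log n$ and $\lambda=\delta_n^2$, gives $\mathbb E\Psi_B\le C\delta_n^2$. Write $\Delta=\hat f_{NLP}-f_0=h*\nu$. By (8),

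$$\|\Delta\|_2^2\le2\Psi_B+\left\{2\xi_{B^c}(\Delta)-\tfrac12\|\Delta\|_2^2\right\}+Cn^{-2}. \tag{14}$$

*Step 3: Localization.* Choose a smooth $\psi\ge0$ supported in $Q=(-1,1)^d$ whose integer translates $\psi_j$ sum to one. Let $Q'$ be a cube containing $Q-\operatorname{supp}h_0$. For a large fixed integer $s$, define

$$\mathcal K=\left\{\psi\cdot(h_0*\nu'+g):\ \|\nu'\|\le1,\ \operatorname{supp}\nu'\subset Q',\ \|g\|_{C^s(Q)}\le1\right\}.$$

This set is convex and symmetric, and its $L_2$ entropy is $\mathcal O(J)$.

The function $\psi_j\Delta$ is a translate of a member of $m_j\mathcal K$, where $m_j=|\nu|(Q'+j)+\|h_1*\nu\|_{C^s(Q+j)}$. By the Sobolev inequality on each cube and the integrability of the derivatives of $h_1$, we have $\sum_jm_j\le C$. The same argument shows that $p_j=\sup_{Q+j}f_0$ satisfies $\sum_jp_j\le C$.

Let $Y_j$ be the supremum of $|\xi_{B^c}(g(\cdot-j))|$ over all $g\in\mathcal K$ with $\|g\|_2\le\delta_n$. By homogeneity,

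$$|\xi_{B^c}(\psi_j\Delta)|\le Y_j\left(m_j+\|\psi_j\Delta\|_2/\delta_n\right).$$

Since $\sum_j\|\psi_j\Delta\|_2^2\le\|\Delta\|_2^2$, the expression in braces in (14) is at most

$$C\Big(\sum_jY_j^2\Big)^{1/2}+2\delta_n^{-2}\sum_jY_j^2 .$$

It therefore suffices to prove

$$\mathbb EY_j^2\le Cp_j\delta_n^4. \tag{15}$$

If $p_j\le1/\log n$, then $Y_j=0$. We may thus assume $p_j>1/\log n$, and translate so that $j=0$.

*Step 4: One cube.* Write $\xi'=\xi_{B^c\cap Q}$. Expand the members of $\mathcal K$ in Fourier series on a large cube of integer side.

By (13), the Fourier coefficients of the periodization of $h_0$ lie in $\ell_{q'}$ for every $q'>q$. Multiplication by $\psi$ convolves them with a rapidly decreasing sequence. Hence the coefficients of all the functions $\psi h_0(\cdot-\theta)$, $\theta\in Q'$, are dominated by one sequence that lies in $\ell_{q'}$ for every $q'>q$.

Fix $\gamma$ with

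$$\frac q{2+q}<\gamma<\min\left(\frac12,\frac{2q}{2+q}\right),$$

and put $k=\lceil n^\gamma\rceil$. Let $\Pi$ be the projection onto a symmetric set of $\mathcal O(k)$ frequencies. We choose this set to contain the $k$ largest terms of the dominating sequence and all frequencies of norm at most $k^{1/d}$.

For the smooth component $\psi g$ of a member of $\mathcal K$, the remainder after projection is uniformly at most $Ck^{1-s/d}$. This is at most $n^{-2}$ if $s$ is large. For $\psi h_0(\cdot-\theta)$, the remainder has squared $L_2$ norm at most $Ck^{1-2/q'}$, where $q<q'<2$, and supremum at most $C\sqrt k$.

Discretize $\theta\in Q'$ on a grid of polynomial size, using (R) as in Proposition A.1. Bernstein's inequality and a union bound give

$$\mathbb E\sup_{g\in\mathcal K}|\xi'(g-\Pi g)|^2\le C\left(\frac{k^{1-2/q'}\log n}{n}+\frac{k\log^2n}{n^2}\right).$$

We have $\delta_n^4=n^{-4/(2+q)+o(1)}$. For $q'$ close to $q$, the right side is smaller than this by a power of $n$, and so it is at most $Cp_0\delta_n^4$.

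It remains to bound $\xi'$ on $\{\Pi g:g\in\mathcal K,\ \|g\|_2\le\delta_n\}$. On the range of $\Pi$ we have $\|\cdot\|_\infty\le C\sqrt k\|\cdot\|_2$. At scale $2^{-i}\delta_n$, our set has entropy at most

$$H_i=C\min\{J(2^{-i}\delta_n),\ k(i+2)\}.$$

Chaining with Bernstein's inequality bounds the root mean square of the supremum by

$$C\sum_{i\ge0}2^{-i}\delta_n\left(\sqrt{\frac{p_0H_i}n}+\frac{\sqrt k\,H_i}{n}\right)\le C\sqrt{\frac{p_0}{n}}\sum_{i\ge0}2^{-i}\delta_n\sqrt{(i+2)J(2^{-i}\delta_n)}\le C\sqrt{p_0}\,\delta_n^2 .$$

The first inequality uses $k^2/n\le p_0$, and the second uses $q<2$. This proves (15). All constants are independent of $G$. □

*Proof of Corollary 2.6.* The assumptions give $D(\lambda)\asymp\lambda^{-d/(2\beta)}$, and hence $\kappa(n)\asymp n^{d/(2\beta+d)}$. The lower bound follows from Theorem 2.2. For the upper bound, by Theorem 2.5 it suffices to show $H(\delta)=\mathcal O(\delta^{-d/\beta})$. We follow the method of Siegel and Xu [2024].

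Let $s=\beta-d/2$. Let $I_l$ denote piecewise polynomial interpolation in $\theta\in[0,1]^d$, of fixed degree $r>s$, on dyadic cubes of side $2^{-l}$. Put $I_{-1}=0$. By Plancherel's identity,

$$\|h_\theta-I_lh_\theta\|_2^2\le C\int|\mathcal Fh(t)|^2\min(1,2^{-l}|t|)^{2r}dt\le C2^{-2ls}.$$

Thus the functions $(I_l-I_{l-1})h_\theta$, and all their mixtures, lie in the absolutely convex hull of $m_l\asymp2^{ld}$ vectors of norm at most $C2^{-ls}$.

Carl [1985] showed that the absolutely convex hull of $m$ unit vectors in a Hilbert space is covered by $2^k$ balls of radius $C\sqrt{\log(2m/k)/k}$, for $1\le k\le m$. For $k\ge m$, a volume argument then gives radius $Cm^{-1/2}2^{-k/m}$. Given $l_0$, use

$$k_l=\lceil\beta+1\rceil(l_0-l+1)\,m_l\quad(l\le l_0),\qquad k_l=\lfloor m_{l_0}2^{-s(l-l_0)}\rfloor\quad(l>l_0),$$

with a single ball when $k_l=0$. The $k_l$ sum to at most $C2^{l_0d}$, and the radii sum to at most $C2^{-l_0\beta}$. □

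*Proof of Proposition 2.7.* For the square, $|\mathcal Fh(t)|=\prod_{j=1}^2|\sin\pi t_j|/|\pi t_j|$. The set where this exceeds $\delta$ has volume of order $\delta^{-1}\log(1/\delta)$. Hence $D(\lambda)\asymp\lambda^{-1/2}\log(1/\lambda)$, which gives the stated order of $\kappa$.

If $G$ is a distribution on $[0,1]^2$, then on each of the four unit squares of $[0,2]^2$, the function $h*G$ is a distribution function of $G$ up to reflections. Blei et al. [2007] proved that the distribution functions on $[0,1]^2$ have $L_2$ entropy of exact order $\delta^{-1}\log^{3/2}(1/\delta)$. So $H$ has this order, and Theorem 2.5 gives the rate $n^{-2/3}\log n$.

In the second example, $h$ has bounded variation, so (R) holds. By stationary phase,

$$\mathcal Fh(t)=c|t|^{-p}\{\cos(\pi t^2-\pi/4)+o(1)\},$$

and so $\kappa(n)\asymp n^{1/(2p+1)}$.

On the other hand, $h^{(p)}$ is bounded. Repeat the proof of Proposition A.1 with $w$ a smooth, even, compactly supported kernel of order $p$ and bandwidth $1/\tau$, where $\tau=n^{1/(2p+2)}$. Then $\|w\|_2^2+\|w\|_\infty\le C\tau$, $\|r\|_\infty\le C\tau^{-p}$ and $\|r\|_2\le C$. In the derivation of (7) for $g=r$, use the bound $v\le\|r\|_\infty^2$. The result is

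$$R_n^{NLP}\le C\left(\tau/n+\tau^{-p}\sqrt{\log n/n}+\log n/n\right),$$

as claimed. □

*Proof of Theorem 3.1.* Fix a smooth $\psi$ supported in $(-1,1)$ with $0\le\psi\le1=\psi(0)$. Define

$$x_n=\tfrac23\log n,\qquad s_n(x)=n^{-5/9}\psi\big(\sqrt n\,(x-x_n)\big),\qquad h\propto\operatorname{sech}+\sum_js_{n_j}.$$

If the $n_j$ grow quickly, then $h$ is positive, smooth and Lipschitz, with $h(x)\le Ce^{-5|x|/6}$. It satisfies (T), and it satisfies (R) with absolute constants.

We choose the $n_j$ inductively. Write $n=n_j$, $s=s_n$ and $b=\operatorname{sech}+\sum_{i<j}s_{n_i}$. Then $h\propto b+s+e$, and the later choices will ensure $e\ge0$ and $\|e\|_1+\|e\|_\infty\le n^{-10}$. By a diagonal argument, it suffices to prove the claims as $n\to\infty$ with $b$ fixed, uniformly in $e$. Constants may now depend on $b$. Note that $b\asymp e^{-|x|}$ and $|b^{(l)}|\le C_lb$ for every $l$.

Since $b$ is a Schwartz function,

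$$D(1/n)\le\int\min(1,2n|\mathcal Fb|^2)+2n\|s+e\|_2^2=\mathcal O(n^\eta)$$

for every $\eta>0$. Proposition A.1 and (8) give the claim about the projection.

*A typical sample.* Let $G=\delta_0$. Because $n\|s+e\|_1\to0$, we may assume that the data have density proportional to $b$. Maximum likelihood maximizes

$$\ell(P)=\sum_i\log\frac{(b+s+e)*P(X_i)}{b(X_i)}$$

over distributions $P$. Put $\rho=n^{-2/9}/\log n$. With probability tending to one, all of the following hold.

1. $\max_i|X_i|\le\log n+\log\log n$.
2. Every interval $I$ contains at most $C(n\int_Ib+\log n)$ observations.
3. The number $k$ of observations within $\rho$ of $x_n$ satisfies $k\asymp n^{1/9}/\log n$.
4. $|\sum_ib''(X_i)/b(X_i)|\le\sqrt n\log n$.
5. $\sup_P\sum_i\log\{(b*P(X_i)+n^{-10})/b(X_i)\}\le n^{1/20}$.

The first four follow from the Chernoff and Chebyshev inequalities and union bounds.

For the fifth, note that the functions $b*P$ have uniformly bounded derivatives of every order. On $I_n=[-2\log n,2\log n]$ they therefore have a uniform $n^{-10}$-net, consisting of such functions, with log-cardinality $\mathcal O(n^{1/30})$. For each member $g$ of the net, the product $\prod_i(g+2n^{-10}1_{I_n})(X_i)/b(X_i)$ has expectation at most two. Markov's inequality and a union bound give the claim.

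*A distribution with large likelihood.* Let $P_1$ put mass $1/(2k)$ at each point $\pm(X_i-x_n)$, for the $k$ observations in property 3. This distribution is symmetric, with variance $v\le\rho^2$. Taylor expansion gives

$$\log(b*P_1/b)\ge\tfrac v2\,b''/b-C\rho^4 .$$

By property 4, the sum of the left side over the sample is at least $-\rho^2\sqrt n\log n-Cn\rho^4=-o(k)$.

At each of the $k$ selected observations, $s*P_1\ge n^{-5/9}/(2k)\asymp n^{-2/3}\log n$, whereas $b*P_1\le Cn^{-2/3}$. The bump thus adds at least one to each of these $k$ logarithms. Hence $\ell(P_1)\ge k/2$.

*Accurate distributions have smaller likelihood.* Suppose that $\|h*P-h\|_2^2\le n^{-9/10}$. We have $|\mathcal Fh|\ge1/2$ on a fixed interval around zero. Integrating $1-\operatorname{Re}\mathcal FP$ over that interval gives

$$\int\min(\theta^2,1)\,dP\le Cn^{-9/20}.$$

In particular, $b*P\ge cb$. With $\rho'=n^{-2/9-1/540}$, we also have

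$$P(|\theta|>\rho')\le Cn^{-1/540},\qquad P(|\theta|>1)\le Cn^{-9/20}. \tag{16}$$

By property 5,

$$\ell(P)\le n^{1/20}+\sum_i\log\left(1+\frac{C\,s*P(X_i)}{b(X_i)}\right).$$

At most $Cn^{1/9-1/540}$ observations lie within $2\rho'$ of $x_n$, and each contributes at most $C\log n$ to this sum.

For the remaining observations, only shifts with $|\theta|>\rho'$ contribute, and we use $\log(1+u)\le u$. By property 2,

$$\sum_i\frac{s(X_i-\theta)}{b(X_i)}\le Cn^{-5/9}\left(\sqrt n+\frac{\log n}{b(x_n+\theta)}\right).$$

For $|\theta|\le1$, this is at most $Cn^{1/9}\log n$. By property 1, the sum vanishes unless $b(x_n+\theta)\ge c/(n\log n)$, so it is at most $Cn^{4/9}\log^2n$ for every $\theta$. Integrating against $P$ and using (16), we obtain

$$\ell(P)\le Cn^{1/9-1/540}\log n<k/2\le\ell(P_1)$$

for large $n$. Thus no such $P$ maximizes the likelihood. □
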